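# Block-Sparse Sensor Selection Crystallizes: Grating Lobes of GOMP and Warm-Started GHTA on Badly Approximable Sectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine limits of the block-sparse model for sensor selection proposed by Chonavel, Aïssa-El-Bey and Hajji. Its least squares error is the same for all arrays of $K$ sensors with independent steering columns, so the array obtained depends entirely on the algorithm. We then describe this array when $K\le c_0N$ sensors are chosen among $N$ positions, for a small constant $c_0$. We assume that $\beta=\sin\theta_{\max}$ is badly approximable, as it is for the sector $\pm45^\circ$, and that at least $2\beta N$ directions are equispaced in sine. Group orthogonal matching pursuit (GOMP) then selects positions $n$ whose phases $\beta n \bmod 1$ all lie in an arc of length $O(K/N)$. So does group hard thresholding (GHTA), run along a fine warm-started path with one block order per penalty value. Consequently, every beamformer on these arrays reaches $1-O((K/N\ell)^2)$ times its peak in every interval of spatial pulsations of length $\ell$. The scale $K/N$ is optimal in both statements. A random array has the same least squares error and sidelobes $O(\sqrt{\log N/K})$ away from its main beam.

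*Keywords:* group sparsity, sensor selection, beamforming, grating lobes, pivoted QR, Bohr sets.

## 1. Introduction

Sparse arrays seek the resolution of a large aperture with few sensors, and their design methods fall into several families. Random thinning has well understood sidelobes [2, 3]. Convex relaxations optimize an estimation criterion [4], sometimes with explicit sidelobe constraints [5]. Greedy methods come with approximation guarantees for such criteria [6].

Chonavel, Aïssa-El-Bey and Hajji [1] introduced a block-sparse formulation. Each candidate position carries one block of weights, and a bank of beamformers is fitted to the identity matrix. They solve this problem with their algorithm GHTA and with GOMP [7]. They report that GOMP gives a compact array, whereas GHTA preserves resolution, has higher sidelobes, and lowers the residual norm by about 20%.

Little is known about the geometry of greedily selected arrays. The closest result we know is that greedy kernel interpolation yields asymptotically uniform points for Sobolev kernels [8]. General sidelobe lower bounds, such as Welch's [9], are of order $K^{-1/2}$, and exact ambiguities of a given array can be characterized algebraically [10]. It is classical that the sets $\{n:\beta n\approx0\bmod1\}$, called Bohr or cut-and-project sets, have almost periodic beam patterns [11]. To our knowledge, it has not been shown that a selection algorithm builds such a set by itself.

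In this paper we prove that this happens for thin arrays, badly approximable sectors and directions equispaced in sine. Our contributions are: ***(i)*** the observation that the criterion of [1] cannot rank arrays of equal size, ***(ii)*** a proof, under these assumptions, that nearly greedy selection stays in a Bohr set of the smallest possible order of width, ***(iii)*** its application to GOMP and to warm-started GHTA, and ***(iv)*** a sidelobe lower bound for all weights on the resulting arrays, which tends to 0 dB as $K/N\to0$.

Our constants come from a compactness argument and are not explicit. Apart from (i), the results do not cover the experiment in [1], which has $K=N/2$, directions equispaced in angle and forced end positions. They also do not cover GHTA with a cold start or with a new order at every sweep.

Section 2 presents the model and Section 3 introduces nearly greedy sequences. Section 4 proves the crystallization theorem, and Section 5 applies it to the two algorithms. Section 6 deals with beamformers, and Section 7 concludes.

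**Notations** We write $\langle t\rangle$ for the distance from $t$ to $\mathbb Z$, and $t_+=\max(t,0)$. A set is $\Delta$-separated if its points are at mutual distance at least $\Delta$. The positive constants $c,C$ depend only on the number $\kappa$ in (H) below, and may change from line to line.

## 2. Problem formulation

The candidate positions are $n\in\{0,\dots,N-1\}$, in half wavelengths. Let $\beta=\sin\theta_{\max}\in(0,1)$ and

$$\phi_s=\pi\beta\,\frac{2s-M-1}{M}\quad(s=1,\dots,M),\qquad \boldsymbol d_n=M^{-1/2}\big(e^{\mathrm in\phi_s}\big)_{s=1}^M. \tag{1}$$

The model of [1, Section 6.2] has observation $\mathrm{vec}(\boldsymbol I_M)$ and, after normalization, blocks $\boldsymbol I_M\otimes\boldsymbol d_n$. Writing the weights of position $n$ as a row $\boldsymbol w_n$, its criterion is

$$\|\boldsymbol R\|_F^2+\alpha\,\#\{n:\boldsymbol w_n\ne\boldsymbol 0\},\qquad \boldsymbol R=\boldsymbol I_M-\sum_n\boldsymbol d_n\boldsymbol w_n .$$

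We assume that

$$M\ge2\beta N\qquad\text{and}\qquad m\langle m\beta\rangle\ge\kappa>0\quad\text{for all integers }m\ge1. \tag{H}$$

The second condition says that $\beta$ is badly approximable, and it implies $\beta\ge\kappa$. For $\theta_{\max}=45^\circ$ it holds with $\kappa=1/4$, because $|m^2-2p^2|\ge1$ for all integers $p$.

Put $g(t)=\sin(\pi t)/\pi$ and $\rho(x)=\frac{M}{\pi\beta}|\sin\frac{\pi\beta x}{M}|$. For $n\ne m$, summing a geometric series gives

$$E(n,m):=\beta^2|\boldsymbol d_n^H\boldsymbol d_m|^2=\frac{g(\beta(n-m))^2}{\rho(n-m)^2}.$$

The function $\rho$ is 1-Lipschitz, and $2|x|/\pi\le\rho(x)\le|x|$ for $|x|\le N$. Also $2\langle t\rangle/\pi\le|g(t)|\le\langle t\rangle$. Hence

$$\frac{(2\kappa/\pi)^2}{|n-m|^4}\le E(n,m)\le\frac{\pi^2}{4}\,\frac{\langle\beta(n-m)\rangle^2}{|n-m|^2}. \tag{2}$$

### 2.1. Review of GOMP and GHTA

Let $\boldsymbol P_S$ be the orthogonal projector onto the span of $\{\boldsymbol d_n:n\in S\}$. Given the current support $S$, GOMP adds a position maximizing $\|\boldsymbol d_n^H(\boldsymbol I-\boldsymbol P_S)\|^2=1-\|\boldsymbol P_S\boldsymbol d_n\|^2$. Ties, including the first choice, are broken arbitrarily. This is QR factorization with column pivoting [12].

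When GHTA visits block $n$, it computes $\boldsymbol z=\boldsymbol w_n+\boldsymbol d_n^H\boldsymbol R$. It sets $\boldsymbol w_n=\boldsymbol z$ if $\|\boldsymbol z\|^2>\alpha$, and $\boldsymbol w_n=\boldsymbol 0$ otherwise. To reach a prescribed number of sensors we decrease $\alpha$ with warm starts, as is usual for $\ell_0$ penalties [13].

> **Algorithm 1** Warm-started GHTA
>
> **Input:** $K$, a ratio $q>1$, and $0<\eta_0\le\kappa^2/(4N^4)$.
>
> **Initialization:** all blocks are zero.
>
> **For** $r=0,1,\dots$: set $\eta_r=\eta_0q^r$ and $\alpha=1-\eta_r$. Choose any order of the blocks. Perform finitely many GHTA sweeps in this order, the last of which activates no block.
>
> **Return** the support as soon as $K$ blocks are active.

### 2.2. The criterion does not rank arrays

The next statement is a discrete form of the theorem of Gilbert and Morgan on average directivity [14].

**Theorem 1** *For any directions, if the columns $\boldsymbol d_n$, $n\in S$, are independent, then the minimum of $\|\boldsymbol R\|_F^2$ over weights supported on $S$ is $M-|S|$. Independence holds for every $S$ if $M\ge N$ and the $e^{\mathrm i\phi_s}$ are distinct. Under (1) and (H), it holds whenever $|S|\le M$.*

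**Proof** The minimum is $\|\boldsymbol I-\boldsymbol P_S\|_F^2=M-|S|$. In the first case $[\boldsymbol d_0,\dots,\boldsymbol d_{N-1}]$ is a multiple of a Vandermonde matrix with nodes $e^{\mathrm i\phi_s}$. In the second, its columns are multiples of Vandermonde vectors with distinct nodes $e^{2\pi\mathrm i\beta n/M}$. ∎

In the experiment of [1], $M=91$, $N=64$ and $K=32$, so every array has minimal squared residual 59. GOMP attains this value, and the reported 20% improvement cannot occur in exact arithmetic.

## 3. Nearly greedy sequences

For distinct positions $n_1,n_2,\dots$, define

$$V_k(n)=\sum_{i<k}E(n,n_i),\qquad v_k=\min_{n\notin\{n_1,\dots,n_{k-1}\}}V_k(n),\qquad h_k=v_k^{1/4}.$$

Then $0=v_1<v_2\le v_3\le\dots<1$, the last bound coming from (2). For $0\le\delta\le1$, the sequence is **$\delta$-greedy** if $V_k(n_k)\le(1+\delta)v_k$ for all $k$.

The **phase** of a position $n$ is the representative $t(n)\in(-\frac12,\frac12]$ of $\beta(n-n_1)$ modulo 1. We write $t_k=t(n_k)$.

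**Lemma 1** *Let $b=3/\kappa$. Consider a closed interval of length $X>0$ that contains an integer, and a closed arc of $\mathbb R/\mathbb Z$ of length $b/X$. Then the interval contains an integer $m$ with $\beta m$ in the arc.*

**Proof** If $X\le b$, the arc is the whole circle. Otherwise Dirichlet's theorem gives coprime $p,p'$ with $1\le p'\le X$ and $|p'\beta-p|\le1/X$. By (H), $p'\ge\kappa X$. The interval contains $p'$ consecutive integers. Their multiples by $\beta$ approximate all points of a coset of $\frac1{p'}\mathbb Z/\mathbb Z$ within $1/X$. Finally $1/p'+2/X\le b/X$. ∎

**Lemma 2** *For a $\delta$-greedy sequence and $k\ge2$:*

*(a) $v_k\le C(k/N)^2$ if $k\le N/8$;*

*(b) $n_1,\dots,n_k$ are $c/h_k$-separated;*

*(c) if $\mu\ge1$ and $|t_i|\le\mu h_k$ for all $i<k$, then every interval in $[0,N-1]$ with none of $n_1,\dots,n_{k-1}$ in its interior has length at most $C\mu^2/h_k$.*

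**Proof** (a) At least $N/2$ positions are farther than $N/(8k)$ from all of $n_1,\dots,n_{k-1}$. Average $V_k$ over them, using $E(n,m)\le|n-m|^{-2}$.

(b) For $i<l\le k$ we have $E(n_l,n_i)\le2v_k$. Apply (2).

(c) Let the length be $\ell\ge3b/h_k$. By Lemma 1, the middle third of the interval contains a position $n$ with $|t(n)|\le h_k$. By (2) and (b),
$$h_k^4\le V_k(n)\le C\mu^2h_k^2(\ell^{-2}+h_k/\ell)\le C\mu^2h_k^3/\ell.\qquad∎$$

## 4. Crystallization of nearly greedy sequences

In the position–phase plane, $E$ is approximately a squared slope. A new sensor therefore takes roughly a weighted average of the earlier phases, up to a rounding error. The difficulty is to show that the $K$ rounding errors do not accumulate.

We use a first-contact and blow-up argument, as in elliptic regularity theory. We begin by excluding the configuration that arises in the limit.

### 4.1. An impossible configuration

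**Theorem 2** *Let $\kappa,\gamma>0$ and $\Gamma\ge1$. There is no totally ordered set of triples $(x_i,u_i,a_i)\in\mathbb R^3$, with greatest element $o=(0,0,0)$, that has the following properties, where $y_i=u_i-a_i/8$:*

*(i) $0\le a_i\le4u_i$, and $|x_i-x_l|\,|u_i-u_l|\ge\kappa$ for $i\ne l$;*

*(ii) $a_i-a_l\ge(u_i-u_l)^2/(x_i-x_l)^2$ for $i\prec l$;*

*(iii) $\sum_{i\ne o}u_i/x_i^2<\infty$;*

*(iv) $\sum_{i\prec l}(\Gamma+y_l-y_i)_+/(x_i-x_l)^2\ge\gamma$ for every $l$.*

**Proof** Suppose that such a set exists. Note that $a_i/8\le y_i\le u_i$. We construct a decreasing chain from $o$, and obtain incompatible bounds on how fast it moves.

1. **Every point admits a short or a long step.** Suppose that $i\prec l$, $|y_i-y_l|\le2\Gamma$ and $|x_i-x_l|\le1$. Then $a_i-a_l\le8|u_i-u_l|+16\Gamma$ and $|u_i-u_l|\ge\kappa$. By (ii),
$$(x_i-x_l)^{-2}\le8/\kappa+16\Gamma/\kappa^2.$$
So points whose $y$ lies in a strip of width $2\Gamma$ are uniformly separated in $x$. We can therefore fix $d\ge1$ such that, for every $l$, the terms of (iv) with $|y_i-y_l|\le\Gamma$ and $|x_i-x_l|>d$ sum to at most $\gamma/2$.

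   A *short step* from $l$ leads to some $i\prec l$ with $|x_i-x_l|\le d$ and $y_i\le y_l+\Gamma$. A *long step* leads to some $i\prec l$ with $|x_i-x_l|>d$ and $y_i<y_l-\Gamma$. If there is no short step, (iv) gives
$$\sum_{\text{long steps }l\to i}\frac{y_l-y_i}{(x_i-x_l)^2}\ge\frac\gamma4. \tag{3}$$
Our chain takes a short step whenever one exists, and a long step otherwise.

2. **Every such chain escapes superlinearly.** Since $y\ge0$, after $n$ short steps the long steps have lowered $y$ by at most $\Gamma n$ in total. Hence there are infinitely many short steps.

   By (i) and (ii), $a$ increases along the chain, by at least $\kappa^2/d^4$ at each short step. After $n$ short steps, the current point has $y\le\Gamma n$. That point and all its predecessors have $y\ge c_1n$, where $c_1=\kappa^2/(8d^4)$.

   For $T>0$ put $\sigma(T)=\sum_{y_i\ge c_1T}x_i^{-2}$. This function is nonincreasing, and it is integrable by (iii). With $T_k=64^k$, it follows that
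$$T\sigma(T)\to0\quad(T\to\infty),\qquad \sum_kT_k\sigma(T_k)<\infty.$$
Let $X_k$ be the largest $|x|$ visited up to the $T_k$-th short step. The last $T_k/2$ of these short steps end at distinct points, so $T_k/(2X_k^2)\le\sigma(T_k/2)$. Thus
$$X_k/T_k\to\infty, \tag{4}$$
uniformly over all choices of the chain.

3. **Long steps can be chosen to move slowly outward.** Take $k$ large, and consider the stage between short steps $T=T_k$ and $64T$. Write $\sigma=\sigma(T)$, $z_i=\log|x_i|$, $z_*=\log X_k$ and $L=2z_*$.

   Let $\omega$ be the measure with mass $x_i^{-2}$ at $z_i$ for each $i$ with $y_i\ge c_1T$. Its total mass is $\sigma>0$. Define
$$\mathcal G=\{s:\omega([s,s+r])\le\sigma r\ \text{ for all }r>0\}.$$
The one-sided maximal inequality of F. Riesz [15] states that the complement of $\mathcal G$ has Lebesgue measure at most $\omega(\mathbb R)/\sigma=1$. Let $\psi(z)$ be the measure of $\mathcal G\cap[z_*,z]$, with $\psi=0$ below $z_*$. Then $z\le z_*+1+\psi(z)$.

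   Suppose that the current point $l$ has $z_l\le L$ and admits no short step. Long steps with $z_i>z_l+1$ have $|x_i-x_l|\ge|x_i|/2$. They contribute at most $256\,\Gamma T\sigma\le\gamma/8$ to (3).

   For a long step with $z_l<z_i\le z_l+1$, the distance $|x_i-x_l|$ is at least $|x_i|(z_i-z_l)/2$, and also at least $1\ge|x_i|e^{-L-1}$. So it is at least $|x_i|(z_i-z_l+e^{-L})/5$. Summing over long steps with $z_i\le z_l+1$ gives
$$\begin{aligned}\sum\frac{(\psi(z_i)-\psi(z_l))_+}{(x_i-x_l)^2}&\le25\int_{\mathcal G\cap[z_l,z_l+1]}\int_{[s,\infty)}\frac{d\omega(z)}{(z-z_l+e^{-L})^2}\,ds\\&\le25\sigma\int_0^1\frac{ds}{s+e^{-L}}\le50\sigma L.\end{aligned}$$
The second inequality follows by integration by parts from the definition of $\mathcal G$. These long steps contribute at least $\gamma/8$ to (3). Hence one of them satisfies
$$\psi(z_i)-\psi(z_l)\le500\,\sigma L\,(y_l-y_i)/\gamma,$$
and we take that step.

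4. **The resulting chain contradicts (4).** During the stage, long steps lower $y$ by at most $64\Gamma T$. They therefore raise $\psi$ by at most $\varepsilon_kz_*$, where $\varepsilon_k=64000\,\Gamma T_k\sigma(T_k)/\gamma$.

   The map $x\mapsto\psi(\log|x|)$ is $1/X_k$-Lipschitz. By (4), short steps raise $\psi$ by at most $64Td/X_k\le1$. Since $\psi=0$ at the start of the stage, we have throughout it
$$z\le(1+\varepsilon_k)z_*+2\le L.$$
This also maintains the hypothesis of step 3.

   Thus $\log X_{k+1}\le(1+\varepsilon_k)\log X_k+2$ for all large $k$. As $\sum\varepsilon_k<\infty$, we get $\limsup k^{-1}\log X_k\le2$. But (4) gives $\log X_k\ge k\log64>4k$ for large $k$. ∎

### 4.2. Confinement of the phases

**Theorem 3** *Assume (H). There are $\delta_0,c_0>0$, depending only on $\kappa$, such that every $\delta_0$-greedy sequence of length $2\le K\le c_0N$ satisfies*

$$\max_{k\le K}|t_k|\le CK/N,\qquad cK/N\le h_K\le CK/N.$$

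*Neighbouring sensors are at distance between $cN/K$ and $CN/K$, and each end of the aperture is within $CN/K$ of a sensor.*

**Proof** Let $\mu$ be large, and consider a $\mu^{-2}$-greedy sequence. For $l\ge2$, let $r_l$ be the distance from $n_l$ to the nearest earlier position. Call $l$ *peripheral* if $n_l$ is at distance less than $r_l/4$ from $0$ or from $N-1$. Define the barrier

$$B_k=\mu h_k+\mu^{3/4}\sum_{i\le k,\ i\text{ peripheral}}h_i .$$

We shall prove that $|t_k|\le B_k$ whenever $h_k\le\mu^{-2}$, provided that $\mu$ is large enough in terms of $\kappa$. In steps 1 and 2, $j$ is any index such that $h_j\le\mu^{-2}$ and $|t_i|\le B_i$ for all $i<j$.

1. **For $k\le j$, we have $B_k\le2\mu h_k$.** We argue by induction on $k$. Lemma 2(c) gives $r_i\le C\mu^2/h_i$ for $2\le i\le k$.

   Let $i<l$ both be peripheral at the end $0$. Then $n_l<|n_l-n_i|/4$, which forces $n_l<n_i$. Hence $r_l\le n_i<r_i/4$. The other end is symmetric.

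   List the peripheral indices at one end backwards from $k$, numbering them $s=0,1,\dots$. By Lemma 2(b), the $s$-th has $r_i\ge c4^s/h_k$. Thus it has $h_i\le h_k\min(1,C\mu^24^{-s})$. The sum in $B_k$ is therefore at most $Ch_k\log\mu$, which proves the claim.

2. **For $2\le l\le j$, we have $|t_l|\le B_{l-1}+2\mu^{2/3}h_l$.** Put $B=B_{l-1}$ and $s_0=\mu^{2/3}h_l$. By symmetry, suppose that $t_l\ge B+2s_0$.

   By Lemma 2(b), $b/s_0\le C\mu^{-2/3}r_l$. Moving from $n_l$ toward the nearest earlier position, Lemma 1 gives a free position $n'$ with $|n'-n_l|\le b/s_0$ and $t(n')\in[B,B+s_0]$.

   For $i<l$, put $s=B+2s_0-t_i\le6\mu h_l\le6/\mu$. Then $\langle t_l-t_i\rangle\ge s$ and $0\le t(n')-t_i\le s-s_0$. Moreover,
$$g(s-s_0)/g(s)\le1-s_0/(2s)\le1-\mu^{-1/3}/12,$$
while $\rho(n'-n_i)\ge(1-C\mu^{-2/3})\rho(n_l-n_i)$. Hence $V_l(n')\le(1-c\mu^{-1/3})V_l(n_l)<v_l$, which is impossible.

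   In particular, $|t_j|\le3\mu h_j$, and
$$|t_l|\le B_l-\tfrac12\mu^{3/4}h_l\qquad\text{for peripheral }l\le j. \tag{5}$$

3. **Rescaling at a first violation.** Suppose that the barrier fails for a sequence of instances with $\mu\to\infty$. The symbols $o(1)$ and $O(1)$ refer to this sequence. In each instance let $j$ be the first index with $|t_j|>B_j$. After changing the sign of all phases if needed, $t_j>0$. Put
$$\lambda=\mu^{1/3}/h_j,\qquad\Omega=\lambda^4v_j=\lambda\mu h_j=\mu^{4/3},\qquad\varepsilon=\mu^{-2}\Omega=o(1),$$
and for $i\le j$ define
$$x_i=(n_i-n_j)/\lambda,\qquad u_i=\lambda(t_j-t_i),\qquad a_i=\lambda^4(v_j-v_i),\qquad y_i=u_i-a_i/8.$$
We have $t_j-t_i\ge\mu(h_j-h_i)$. Concavity of $v^{1/4}$, steps 1 and 2, and (H) give
$$0\le a_i/4\le u_i\le5\Omega,\qquad|x_i-x_l|\,|u_i-u_l|\ge\kappa\quad(i\ne l). \tag{6}$$
By (5), $j$ is not peripheral, and every peripheral $i<j$ has $u_i\ge\frac12\lambda\mu^{3/4}h_j\to\infty$. Also $u_1\ge\Omega$. So an index $l$ with $u_l=O(1)$ is eventually nonperipheral and at least 2.

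   Define $f(u)=\lambda^2g(u/\lambda)^2$ and $\nu(x)=\lambda^2/\rho(\lambda x)^2$. On the relevant range, $x^{-2}\le\nu(x)\le3x^{-2}$. For $i<l$,
$$f(u_i-u_l)\,\nu(x_l-x_i)=\lambda^4E(n_l,n_i)\le\lambda^4\big(V_l(n_l)-V_i(n_l)\big)\le a_i-a_l+\varepsilon. \tag{7}$$

4. **An optimality inequality.** Fix a nonperipheral $l$ with $2\le l\le j$. Write $\Delta_i=u_i-u_l$ and $\nu_i=\nu(x_l-x_i)$. With sums over $i<l$, put
$$W=\sum\nu_i,\qquad H=\sum f(\Delta_i)\nu_i^2,\qquad Q=\sum(a_i-a_l)\nu_i,$$
$$\Phi(x,u)=\sum f(u_i-u)\,\nu(x-x_i).$$
Let $\tau=\tau_0/\max(1,\sqrt W)$, where $\tau_0\le1/4$ will be fixed below. Then $\tau\le\nu_i^{-1/2}/4$ for each $i$, so $\lambda\tau\le r_l/4$. Since $l$ is not peripheral, $[n_l-\lambda\tau,n_l+\lambda\tau]$ lies in the aperture.

   By Lemma 1 there is a free position represented by $(x_l+\xi,u_l+\zeta)$, with
$$|\xi|\le\tau,\qquad\xi\,\partial_x\Phi(x_l,u_l)\le0,\qquad b/\tau\le\zeta\le2b/\tau.$$
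Here we use that $f$ is $\lambda$-periodic. Near greediness gives $\Phi(x_l+\xi,u_l+\zeta)\ge\Phi(x_l,u_l)-\varepsilon$.

   We have $|f'|\le2\sqrt f$, $|f''|\le2$, $|\nu'|\le2\nu^{3/2}$ and $|\nu''|\le6\nu^2$. Also, each $\nu_i$ changes by at most a factor 2 under the displacement. Expand each factor to second order, and bound the cross term using $2\tau\zeta\sqrt f\,\nu^{3/2}\le\tau^2f\nu^2+\zeta^2\nu$. This gives
$$-\varepsilon\le-\zeta\sum f'(\Delta_i)\nu_i+C(\tau^2H+\zeta^2W),$$
and therefore
$$\sum f'(\Delta_i)\nu_i\le C(\tau^3H+W/\tau)+\varepsilon.$$
By (7), $H\le Q+W$. Choose $\tau_0$ so that $C\tau_0^3\le1/8$.

   It remains to bound $W/\tau$. For $U\ge1$, (2) and (7) show that the points $i\le l$ with $a_i-a_l\le U$ are $cU^{-1/4}$-separated in $x$. Hence $W\le C\sqrt U+Q/U$. Taking $U=(1+Q)^{2/3}$ gives $W^{3/2}\le C\sqrt{1+Q}$.

   So $CW/\tau\le Q/8$ when $W$ exceeds a constant, and otherwise $W/\tau$ is at most a constant times $W$. We conclude that, for some $\Gamma\ge1$ depending only on $\kappa$,
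$$\sum_{i<l}\nu_i\Big[\tfrac12f'(\Delta_i)-\tfrac18(a_i-a_l)-\Gamma\Big]\le\varepsilon. \tag{8}$$

5. **Separating near and deep points.** Fix $Y\ge0$, suppose that $u_l\le Y$, and put $U=12(Y+\Gamma)$. Since $|\Delta_i|/\lambda\le5/\mu$, we have $\frac12f'(\Delta_i)=(1+o(1))\Delta_i$ uniformly.

   If $u_i>U$, the bracket in (8) is eventually at least $u_i/3$, because $a_i\le4u_i$. By (6), the points with $u_i\le U$ are $\kappa/U$-separated in $x$. Their total weight $\sum\nu_i$ is therefore $O(1)$, and its tails are uniformly small. Thus (8) gives
$$\frac13\sum_{i<l,\ u_i>U}\nu_iu_i\le\sum_{i<l,\ u_i\le U}\nu_i(\Gamma+y_l-y_i)_++o(1). \tag{9}$$
Taking $l=j$ and $Y=0$ yields
$$\sum_{i<j}u_i/x_i^2=O(1). \tag{10}$$

   For general $l$, we have $\sum_{i<l}f(\Delta_i)\nu_i\ge\lambda^4v_l\ge\Omega-4Y$. The terms with $u_i\le U$ contribute $O(1)$. The others satisfy $f(\Delta_i)\le u_i^2\le5\Omega u_i$. So the left side of (9) is at least $1/15-o(1)$, and
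$$\sum_{i<l,\ u_i\le U}\frac{(\Gamma+y_l-y_i)_+}{(x_i-x_l)^2}\ge\frac1{45}-o(1). \tag{11}$$

6. **Passing to the limit.** By (6), the planar sets $\{(x_i,u_i)\}$ are uniformly discrete. Along a subsequence they converge on bounded sets, together with the labels $a_i$ and the order of the indices. The point $j$ gives the greatest element $(0,0,0)$.

   The limit has all four properties in Theorem 2. Property (i) follows from (6). Property (ii) follows from (7), since $f(u)\to u^2$. Property (iii) follows from (10) and Fatou's lemma. Property (iv), with $\gamma=1/45$, follows from (11) and the uniform tail bound.

   This contradicts Theorem 2, so the barrier holds for some $\mu=\mu(\kappa)$.

7. **Conclusion.** Fix this $\mu$ and put $\delta_0=\mu^{-2}$. For small $c_0$, Lemma 2(a) gives $h_K\le\mu^{-2}$. Hence $|t_k|\le2\mu h_K$ for all $k\le K$. By Lemma 2(b) and (c), neighbouring sensors are at distance between $c/h_K$ and $C/h_K$, and both end gaps are at most $C/h_K$. Counting the gaps gives $cK/N\le h_K\le CK/N$. ∎

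The order $K/N$ is optimal. By (H), distinct positions have phases at least $\kappa/N$ apart, so any $K$ positions have $\max|t_k|\ge\kappa(K-1)/(2N)$.

## 5. Application to GOMP and GHTA

We use the Montgomery–Vaughan inequality [16]. If the points $x_r$ are $\delta$-separated modulo 1, then

$$\Big|\sum_{r\ne s}\xi_r\bar\xi_s\csc\pi(x_r-x_s)\Big|\le\delta^{-1}\sum_r|\xi_r|^2 .$$

We have $\boldsymbol d_n^H\boldsymbol d_m=\sin(\pi\beta(m-n))/(M\sin(\pi\beta(m-n)/M))$. Write the numerator as a difference of exponentials, and apply the inequality to the points $\beta n/M$. It follows that the Gram matrix of a $\Delta$-separated array satisfies

$$\|\boldsymbol G-\boldsymbol I\|\le1/(\beta\Delta). \tag{12}$$

**Theorem 4** *Assume (H). After decreasing $c_0$, the following holds for $2\le K\le c_0N$ and $1<q\le1+\delta_0/2$. Algorithm 1 reaches $K$ active blocks without deactivating any. The first $K$ positions selected by it, or by GOMP, form a $\delta_0$-greedy sequence. Both arrays therefore satisfy Theorem 3.*

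**Proof** We argue by induction. Suppose that the current support $S$ is a $\delta_0$-greedy sequence of length $1\le k<K$, and that no block has been deactivated. Put

$$h=k/N,\qquad F(n)=\sum_{m\in S\setminus\{n\}}|\boldsymbol d_m^H\boldsymbol d_n|^2.$$

For $n\notin S$ we have $F(n)=V_{k+1}(n)/\beta^2$. Theorem 3, (2) and (12) give the following bounds, which are immediate when $k=1$:

$$F(n)\le Ch^4\ \ (n\in S),\qquad F(n)\ge ch^4\ \ (n\notin S),\qquad\|\boldsymbol P_{S\setminus\{n\}}\boldsymbol d_n\|^2=(1+O(h))F(n). \tag{13}$$

Let $T=\lceil h^{-3}\rceil$. By separation, the sensors other than the $T$ nearest to $n$ contribute at most $Ch^2/T\le Ch^5$ to $F(n)$.

For GOMP, the last estimate in (13) completes the induction when $c_0$ is small.

For GHTA, every update so far has multiplied $\boldsymbol R$ on the left by some $\boldsymbol I-\boldsymbol d_m\boldsymbol d_m^H$ with $m\in S$, or left it unchanged. Any product of these projectors is a contraction that fixes the orthogonal complement of the span of $S$. It therefore moves $\boldsymbol d_n$ by at most $2\|\boldsymbol P_S\boldsymbol d_n\|$.

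1. **For inactive $n$, $1-\|\boldsymbol d_n^H\boldsymbol R\|^2=(1+O(h^{1/2}))F(n)$.** The left side is at most $\|\boldsymbol P_S\boldsymbol d_n\|^2$, which gives the upper bound.

   For the lower bound, apply the factors of $\boldsymbol R^H$ to $\boldsymbol d_n$ one at a time. A factor with index $m$ lowers the squared norm of the current vector $\boldsymbol r$ by $|\boldsymbol d_m^H\boldsymbol r|^2$. At the first occurrence of $m$, the vector $\boldsymbol r-\boldsymbol d_n$ lies in the span of $S\setminus\{m\}$. So (13) gives
$$|\boldsymbol d_m^H(\boldsymbol r-\boldsymbol d_n)|\le Ch^2\sqrt{F(n)}.$$
Keep only the first occurrences of the $T$ nearest sensors. The triangle inequality gives
$$\sqrt{1-\|\boldsymbol d_n^H\boldsymbol R\|^2}\ge\sqrt{F(n)}-Ch^{5/2}-C\sqrt T\,h^2\sqrt{F(n)}.$$
The claim follows since $F(n)\ge ch^4$.

2. **A visit to an active block $n$ keeps it active.** If $k=1$, then $\boldsymbol z=\boldsymbol d_n^H$ and the claim is clear. Otherwise put $e_m=\boldsymbol w_m\boldsymbol d_n-1_{m=n}$, so that $\boldsymbol R\boldsymbol d_n=-\sum_{m\in S}e_m\boldsymbol d_m$.

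   Just after the activation of $n$, we had $\|\boldsymbol R\boldsymbol d_n\|\le Ch^2$, by (13) and the bound on products of projectors. This norm cannot increase. So, by (12), $\|\boldsymbol e\|\le Ch^2$ at all later times.

   A sweep that activates a block is followed by a sweep in the same order. Hence every other active block $m$ has been updated since the activation of $n$. Just after its last update, $\boldsymbol d_m^H\boldsymbol R\boldsymbol d_n=0$. This gives $|e_m|\le\sqrt{F(m)}\,Ch^2\le Ch^4$.

   Treating the $T$ nearest sensors and the others separately, we obtain
$$|\boldsymbol z\boldsymbol d_n-1|=\Big|\sum_{m\ne n}(\boldsymbol d_n^H\boldsymbol d_m)e_m\Big|\le Ch^2\sqrt T\,h^4+Ch^{5/2}h^2\le Ch^{9/2}.$$
On the other hand, step 1 applied at the activation of $n_k$ gives $1-\alpha\ge ch^4$. Thus $\|\boldsymbol z\|^2>\alpha$ when $c_0$ is small.

3. **The next activation is $\delta_0$-greedy.** By (2) and the choice of $\eta_0$, exactly one block is activated at $r=0$.

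   Let $r\ge1$. The last sweep at level $r-1$ activated nothing, and $F$ increases with $S$. By step 1, every inactive $m$ has $F(m)\ge(1-Ch^{1/2})\eta_{r-1}$. A block $n$ activated at level $r$ has $F(n)\le(1+Ch^{1/2})q\,\eta_{r-1}$. The ratio of these bounds is at most $1+\delta_0$ when $c_0$ is small.

   Finally, the first of these bounds and Lemma 2(a) give $\eta_{r-1}\le Ch^2$ as long as fewer than $K$ blocks are active. Since $\eta_r$ grows geometrically, the algorithm reaches $K$ blocks, and it does so while $\alpha>0$. ∎

## 6. Beamformer performance

A beamformer on an array $S$ has pattern $p(\phi)=\sum_{n\in S}w_ne^{\mathrm in\phi}$. The weights below are arbitrary complex numbers. In particular, they may be optimized separately for each look direction, with no bound on noise gain.

### 6.1. A lower bound for all weights

**Theorem 5** *Under the assumptions of Theorem 4, let $S$ be the array of $K$ sensors selected by GOMP or by Algorithm 1. For every beamformer on $S$ and every closed interval $J$ of length $0<\ell\le2\pi$,*

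$$\max_{\phi\in J}|p(\phi)|\ \ge\ \Big(1-C\frac{K^2}{N^2\ell^2}\Big)\max_{\phi\in\mathbb R}|p(\phi)|. \tag{14}$$

*Conversely, for every array of $K\ge2$ sensors and every interval $J$ of length $K/(4N)$, some nonzero beamformer satisfies $\max_J|p|\le2^{1-K}\max_{\mathbb R}|p|$.*

**Proof** Let $|p|$ attain its maximum at $\phi_*$, and define

$$P(r)=\sum_{n\in S}w_ne^{\mathrm in\phi_*}e^{2\pi\mathrm i\,r\,t(n)},\qquad r\in\mathbb R.$$

For integers $r$, we have $|P(r)|=|p(\phi_*+2\pi\beta r)|$. In particular $\|P\|_\infty\ge\max|p|$.

Bernstein's inequality [17] states that an exponential sum with angular frequencies in $[-\Lambda,\Lambda]$ satisfies $\|P'\|_\infty\le\Lambda\|P\|_\infty$. Theorems 3 and 4 therefore give $\|P''\|_\infty\le C(K/N)^2\|P\|_\infty$.

By Lemma 1, the integers $r$ with $\phi_*+2\pi\beta r\in J$ modulo $2\pi$ have gaps at most $2\pi b/\ell$. Linear interpolation between them gives

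$$\|P\|_\infty\le\max_J|p|+\tfrac18(2\pi b/\ell)^2\|P''\|_\infty ,$$

and (14) follows.

For the converse, solve $K-1$ homogeneous linear equations to give $p\ne0$ a zero of order at least $K-1$ at the centre of $J$. Multiply $p$ by $e^{-\mathrm i(N-1)\phi/2}$, so that its frequencies lie in $[-N/2,N/2]$. Taylor's formula and Bernstein's inequality give

$$\frac{\max_J|p|}{\max|p|}\le\frac{(K/16)^{K-1}}{(K-1)!}\le(e/8)^{K-1}\le2^{1-K}.\qquad∎$$

Any array can thus reject an interval of length $K/(4N)$. The selected arrays cannot attenuate an interval longer by a constant factor by even 3 dB. In this sense they are the worst possible arrays of their size, up to that constant.

### 6.2. Comparison with random selection

Choose $S$ uniformly among the $K$-subsets of positions, and take $w_n=1/K$. Then $p(0)=1$, and the mean of $p$ is the pattern of the full array.

Apply Hoeffding's inequality for sampling without replacement [18] on a grid of $N^2$ pulsations, and use $|p'|\le N$ between grid points. This gives the classical estimate (compare [2]): with probability $1-O(1/N)$,

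$$|p(\phi)|\le\frac{\pi}{N|\phi|}+C\sqrt{\frac{\log N}{K}}\qquad(0<|\phi|\le\pi).$$

Now let $K/\log N\to\infty$ and $K/N\to0$. By Theorem 1, the random array and the two selected arrays all have squared residual $M-K$. On any fixed closed subsector that excludes the look direction, the response of the random array tends to zero. On the same subsector, every beamformer on either selected array reaches $1-o(1)$ times its peak.

## 7. Conclusion

The least squares error in the block-sparse model of [1] cannot be improved by choosing positions. For thin arrays, badly approximable sectors and directions equispaced in sine, GOMP and warm-started GHTA both spread their sensors over the whole aperture. In doing so they lock the sensor phases together. The resulting grating lobes survive every choice of weights, and for $\log N\ll K\ll N$ blind random selection does far better. In this regime, improving the beamformers requires changing the selection step. Explicit constants, and the behaviour of cold-started GHTA, remain open.
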